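\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,bm,cite}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\NC}{\mathcal{CN}}
\newcommand{\Be}{\mathrm{Beta}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\mb}[1]{\mathbf{#1}}
\newcommand{\Sig}{\bm{\Sigma}}
\newcommand{\Lam}{\bm{\Lambda}}
\newcommand{\Pc}{\bm{\Pi}_{\mathrm{c}}}
\newcommand{\Ph}{\hat{\bm{\Pi}}_{\mathrm{c}}}
\newcommand{\rPC}{\hat\rho_{\mathrm{PC}}}
\newcommand{\rLR}{\hat\rho_{\mathrm{LR}}}
\newenvironment{result}[1]{\par\medskip\textit{\textbf{#1:}}\ }{\hfill$\blacksquare$\par\medskip}

\title{An Exact Beta Bound and the Worst-Case SINR Loss of Principal Component Adaptive Filters in Low Rank Gaussian Context}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An adaptive filter that cancels a Gaussian interference of rank $r$ from $K$ secondary data is commonly credited with a $\Be(K-r+1,r)$ loss of Signal to Interference plus Noise Ratio (SINR). This law, which underlies the rule $K=2r$, was obtained as an approximation for strong interference. For a target orthogonal to the interference subspace, we prove that it is an exact stochastic lower bound for the principal component sidelobe canceller, in every dimension $m\geq r+2$, for every $K\geq r$ and for every interference spectrum. It is attained in the limit of strong interference. The proof covers every rule that selects the adaptive subspace by maximizing a determinant of the blocked data. Conversely, once an arbitrarily small overlap $\mu$ between the target and the interference subspace is allowed, no filter has a smaller worst-case outage probability. The beta law is therefore the minimax law in the limit $\mu\to0$. For any overlap, we give finite-sample bounds that do not depend on the spectrum. When $K-r\to\infty$ and $m/K\to\infty$, the worst-case mean of the inverse SINR loss is shown to be equivalent to $\frac{K}{K-r}\big(1+\frac{m\mu}{4(K-r)}\big)$. The same equivalent holds for the usual projection filter if also $\mu\to0$.
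\end{abstract}

\section{Introduction}
The number $K$ of secondary data needed by an adaptive array of size $m$ is governed by the theorem of Reed, Mallett and Brennan~\cite{RMB}. If the Sample Covariance Matrix (SCM) is inverted, the SINR loss follows a $\Be(K-m+2,m-1)$ law, whatever the covariance matrix $\mb R$ of the Gaussian disturbance. This is a guarantee: the designer can choose $K$ without knowing the environment. When the disturbance is a Low Rank (LR) noise of rank $r$ plus a white noise, one adapts only $r$ principal components. Kirsteins and Tufts~\cite{KT} found that the loss is then approximately $\Be(K-r+1,r)$, so that $K=2r$ data give a loss of about 3~dB. Related approximations are derived in~\cite{Ha,Pe,Gi} and reviewed in~\cite{Be}.

These LR results are not guarantees. They rest on perturbation expansions, which require the LR noise to be much stronger than the white noise, and they usually take the target orthogonal to the LR noise subspace. The beta law is exact for a subspace fixed in advance. The principal subspace, however, is estimated from the same data as the weights, and it may be far from the true one when some interferers are weak.

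Combernoux, Pascal, Ginolhac and Lesturgie~\cite{Co} asked how the loss depends on both $K$ and the distance from the target to the LR noise subspace. They reduced the question to \textit{structured} Quadratic Forms (QFs) of the estimated projector, which they studied with Random Matrix Theory (RMT) for fixed $r$, $m/K\to c$ and separated eigenvalues; see also~\cite{YMC}. In that regime $r/K\to0$, so the rule $K=2r$ cannot be seen. More recently, \cite{CCS} studied the best first-order coefficient of the loss over all filters, in a local asymptotic minimax sense. In statistics, the risk of principal component regression has been bounded up to constants~\cite{BBSW,HW} and computed in the proportional limit~\cite{GR}. To our knowledge, no exact LR counterpart of the guarantee of~\cite{RMB} is available.

This paper provides one for the Principal Component (PC) sidelobe canceller.
\begin{itemize}
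\item For an orthogonal target, the beta law is exactly the worst case over all spectra, at finite $m$ and $K$ (Theorem~1). No separation condition is needed. The bound extends to a general class of subspace selection rules, which includes rank selection by thresholding.
\item For a target with overlap at most $\mu$, we bound the mean inverse loss uniformly in the spectrum, and we determine its worst case when $K-r\to\infty$ and $m/K\to\infty$ (Theorem~2). In this regime the 3~dB sample size lies between $2r+m\mu/4$ and $2r+m\mu/2$.
\item For every $\mu>0$, no filter improves on the beta law in the worst case. The PC filter is thus minimax at every outage level as $\mu\to0$ (Theorem~3).
\end{itemize}
The projection filter of~\cite{Co} differs from the PC filter only in that the target channel enters the eigendecomposition. For this filter we prove finite-sample bounds that become sharp as $m/K\to\infty$ and $\mu\to0$. We do not prove the exact beta bound for it, and that bound is false when $m\leq K$.

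The main argument exchanges the noise of the target channel for one additional secondary vector, and then compares the leverage of this vector before and after it joins the sample. Some ingredients are borrowed. Subspaces computed from a pooled scatter matrix give exact tests in~\cite{LGK}. An additional sample is used to analyze least squares and ridge regression in~\cite{Mo,MR}. The Gaussian prior argument in the converse follows~\cite{Mo,EME}. The step that handles the data-dependent subspace is the determinant inequality of Proposition~3.

Section~\ref{sec:pb} defines the model and the filters, and Section~\ref{sec:tools} collects the RMT facts that we use. The results are stated in Section~\ref{sec:new} and applied to jamming in Section~\ref{sec:app}. All proofs are in the Appendix.

\textit{Notations:} Vectors and matrices are bold, $(\cdot)^H$ is the conjugate transpose, $\|\cdot\|$ is the Euclidean or spectral norm and $\preceq$ is the order of Hermitian matrices. For a projector, $\mb P^\perp=\mb I-\mb P$. A \textit{standard} vector or matrix has iid $\NC(0,1)$ entries. The symbol $\gamma_k$ denotes a gamma variable of shape $k$ and scale one. We write $U\leq_{\mathrm{st}}V$ if $\Prob(U>t)\leq\Prob(V>t)$ for all $t$.

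\section{Problem statement}\label{sec:pb}
\subsection{Data model}
Let $\bm a\in\C^m$ be the steering vector and let $\mb X\in\C^{m\times K}$ contain the secondary data. The first assumption is in force throughout.

(\textbf{As1}) The columns of $\mb X$ are iid $\NC(\bm0,\mb R)$ with $\mb R\succ0$. Moreover $\|\bm a\|=1$, $1\leq r\leq K$ and $m\geq r+2$.

The second one is the LR model, with the white noise power normalized to one.

(\textbf{As2}) $\mb R=\mb I_m+\mb C$, where $\mb C\succeq0$ has rank $r$, and the projector $\Pc$ onto the range of $\mb C$ satisfies $\bm a^H\Pc\bm a\leq\mu$.

For $\mu\in[0,1)$, let $\cR(\mu)$ be the set of matrices satisfying (\textbf{As2}). The nonzero eigenvalues of $\mb C$ are arbitrary. The class $\cR(0)$ is the classical case of an orthogonal target.

\subsection{Adaptive filters}
Let $\Ph$ be the projector onto the $r$ dominant eigenvectors of the SCM $\mb X\mb X^H/K$. The projection filter studied in~\cite{Co} is
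\begin{equation}
\hat{\bm w}_{\mathrm{LR}}=\Ph^\perp\bm a .
\end{equation}
Let the columns of $\mb A\in\C^{m\times(m-1)}$ be an orthonormal basis of $\bm a^\perp$. The target channel, the blocked data and their scatter matrix are
\begin{equation}
\bm y=\mb X^H\bm a,\qquad \mb Z=\mb A^H\mb X,\qquad \mb S=\mb Z\mb Z^H .
\end{equation}
The sidelobe canceller that adapts in the range of a matrix $\mb T\in\C^{(m-1)\times k}$ is
\begin{equation}\label{eq:gsc}
\hat{\bm w}=\bm a-\mb A\mb F\bm y,\qquad \mb F=\mb T(\mb T^H\mb S\mb T)^{-1}\mb T^H\mb Z .
\end{equation}
The PC filter $\hat{\bm w}_{\mathrm{PC}}$ takes for $\mb T$ the $r$ dominant eigenvectors of $\mb S$.

The two filters are close relatives. Up to scale, each is the solution of
\begin{equation}\label{eq:minnorm}
\min\|\bm w\|^2\quad\text{subject to}\quad \bm a^H\bm w=1,\quad \mb P\mb X^H\bm w=\bm0,
\end{equation}
where $\mb P$ projects onto the $r$ dominant eigenvectors of $\mb X^H\mb X$ for the projection filter, and of $\mb Z^H\mb Z$ for the PC filter.

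More generally, let $\mathcal T$ be a fixed nonempty family of matrices with $m-1$ rows, full column rank and at most $K$ columns. A \textit{maximum volume rule} is a measurable map $\mb S\mapsto\mb T(\mb S)\in\mathcal T$ such that
\begin{equation}\label{eq:vol}
\det\big(\mb T(\mb S)^H\mb S\,\mb T(\mb S)\big)=D(\mb S):=\max_{\mb T\in\mathcal T}\det(\mb T^H\mb S\mb T).
\end{equation}
The matrix with no column is allowed, with determinant $1$ and $\mb F=\mb0$. Under (\textbf{As1}), $D(\mb S)>0$ almost surely (a.s.), so that (\ref{eq:gsc}) is defined. Here are three examples.
\begin{itemize}
\item All matrices with $r$ orthonormal columns. By eigenvalue interlacing, this gives the PC filter.
\item All matrices $\tau^{-1/2}\mb U$, where $\mb U$ has at most $K$ orthonormal columns. This retains the eigenvalues of $\mb S$ that exceed the threshold $\tau$.
\item All choices of $r$ independent beams from a given finite dictionary.
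\end{itemize}

\subsection{SINR loss}
The SINR loss of a filter is
\begin{equation}
\rho(\bm w)=\frac{|\bm w^H\bm a|^2}{(\bm w^H\mb R\bm w)(\bm a^H\mb R^{-1}\bm a)}\in[0,1],
\end{equation}
with $\rho(\bm0)=0$. We write $\rPC$ and $\rLR$ for the losses of the two filters, and call $\Prob(\rho\leq x)$ the outage probability. Put
\begin{equation}
\Sig=\mb A^H\mb R\mb A,\qquad \bm\beta=\Sig^{-1}\mb A^H\mb R\bm a,\qquad s^2=(\bm a^H\mb R^{-1}\bm a)^{-1}.
\end{equation}
The optimal filter is $\bm a-\mb A\bm\beta$ and its output power is $s^2$. Completing the square and conditioning on $\mb Z$ give
\begin{equation}\label{eq:reg}
\frac1{\rho(\bm a-\mb A\bm v)}=1+\frac{\|\Sig^{1/2}(\bm v-\bm\beta)\|^2}{s^2},\qquad \bm y=\mb Z^H\bm\beta+s\bm\epsilon,
\end{equation}
where $\bm\epsilon\in\C^K$ is standard and independent of $\mb Z$. Hence the filter (\ref{eq:gsc}) satisfies
\begin{equation}\label{eq:split}
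\frac1{\rho(\hat{\bm w})}=1+\big\|\Sig^{1/2}\mb F\bm\epsilon-s^{-1}\Sig^{1/2}(\mb I-\mb F\mb Z^H)\bm\beta\big\|^2 .
\end{equation}
The first vector is the adaptation noise. We denote its power by
\begin{equation}
\xi=\|\Sig^{1/2}\mb F\bm\epsilon\|^2 .
\end{equation}
For the PC filter, $\mb F\mb Z^H$ is the dominant projector of $\mb S$, and the power of the second vector is a \textit{structured} QF. If $\bm a$ is an eigenvector of $\mb R$, in particular if $\mb R\in\cR(0)$, then $\bm\beta=\bm0$ and $\rho(\hat{\bm w})=1/(1+\xi)$.

\section{Random matrix theory tools}\label{sec:tools}
\subsection{Beta and gamma laws}
For $x\in(0,1)$, the distribution function of $\Be(K-k+1,k)$ is
\begin{equation}\label{eq:Phi}
\Phi_{K,k}(x)=\sum_{j=K-k+1}^{K}\binom Kj x^j(1-x)^{K-j}.
\end{equation}
It increases with $k$, and $\Phi_{K,0}=0$. The projection of a uniform unit vector of $\C^n$ onto a fixed $k$-dimensional subspace has a $\Be(k,n-k)$ squared norm and an independent uniform direction.

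Let $\mb G\in\C^{k\times K}$, $k\leq K$, and $\bm g\in\C^k$ be standard and independent, and let $\bm u$ be a unit vector independent of $\mb G$. Then, as in~\cite{RMB},
\begin{equation}\label{eq:rmb}
\bm u^H(\mb G\mb G^H)^{-1}\bm u\sim\frac1{\gamma_{K-k+1}},\qquad
\frac1{1+\bm g^H(\mb G\mb G^H)^{-1}\bm g}\sim\Be(K-k+1,k).
\end{equation}
In particular $\E(\mb G\mb G^H)^{-1}=\mb I/(K-k)$ if $K>k$. For $B\sim\Be(q,k)$, and when the factors in the denominators are positive,
\begin{equation}\label{eq:mom}
\E\frac1B=\frac{q+k-1}{q-1},\qquad
\E\frac{1-B}{B^2}=\frac{k(q+k-1)}{(q-1)(q-2)},\qquad
\E\frac1{B^2}=\frac{(q+k-1)(q+k-2)}{(q-1)(q-2)} .
\end{equation}

\subsection{Extreme eigenvalues}
Let $\mb N\in\C^{n\times K}$ be standard, and let $\nu_-$ and $\nu_+$ be the smallest and largest eigenvalues of $\mb N^H\mb N$. For $u\geq0$,
\begin{gather}
\E\nu_+\leq(\sqrt n+\sqrt K)^2,\qquad \Prob\big(\sqrt{\nu_+}>\sqrt n+\sqrt K+u\big)\leq e^{-u^2},\label{eq:nuplus}\\
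\E\nu_-\leq n,\qquad \E(\nu_+-\nu_-)\leq K+5\sqrt{nK}.\label{eq:spread}
\end{gather}
Indeed, $\nu_+$ has the law of the last passage time through an $n\times K$ array of iid unit exponential weights~\cite{Jo}. By superadditivity its mean is at most the limiting constant $(\sqrt n+\sqrt K)^2$. Gaussian concentration then gives the tail bound. Next, $\nu_-\leq(\mb N^H\mb N)_{11}$. Finally, $\mb N$ is a real standard Gaussian $n\times2K$ matrix multiplied by an isometry. For $n\geq2K$, the smallest singular value of that real matrix has mean at least $\sqrt n-\sqrt{2K}$~\cite{DS}. Thus $\E\nu_-\geq n-2\sqrt{2nK}$, which also holds trivially for $n<2K$.

Let now $\mb G\in\C^{r\times K}$ be standard, let $g_-$ be the smallest eigenvalue of $\mb G\mb G^H$, and put $q=K-r+1$. Then
\begin{equation}\label{eq:gminus}
\Prob(g_-\leq t)\leq\Big(\frac{e^2Kt}{q^2}\Big)^{q},\qquad\text{and hence}\qquad \E\frac1{g_-}\leq\frac{e^2K}{q(q-1)}\quad\text{if }q\geq2 .
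\end{equation}
We recall the usual argument~\cite{CD}. The eigenvalues have density $Z_{r,K}^{-1}\prod_it_i^{K-r}e^{-t_i}\prod_{i<j}(t_i-t_j)^2$, where $Z_{r,K}=\prod_{j=1}^rj!(K-j)!$. If $t$ is the smallest one, then $(t_i-t)^2\leq t_i^2$. So the density of $g_-$ is at most $rt^{q-1}Z_{r-1,K+1}/Z_{r,K}$, and its distribution function is at most $K!\,t^q/((r-1)!\,q!^2)$. It remains to use $K!/(r-1)!\leq K^q$ and $q!\geq(q/e)^q$.

\section{New results}\label{sec:new}
\subsection{The beta bound}
\begin{result}{Theorem 1}
Assume (\textbf{As1}) and let $x\in(0,1)$. Consider any maximum volume rule, and let $\tilde k$ be the number of columns that it selects from $K+1$ secondary data. The filter (\ref{eq:gsc}) built from $K$ data satisfies
\begin{equation}\label{eq:main}
\Prob\Big(\frac1{1+\xi}\leq x\Big)\leq\E\,\Phi_{K,\tilde k}(x).
\end{equation}
In particular, whenever $\bm a$ is an eigenvector of $\mb R$,
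\begin{equation}\label{eq:KT}
\Prob(\rPC\leq x)\leq\Phi_{K,r}(x).
\end{equation}
This is the exact worst case in the LR model:
\begin{equation}\label{eq:exact}
\sup_{\mb R\in\cR(0)}\Prob(\rPC\leq x)=\Phi_{K,r}(x).
\end{equation}
\end{result}
\textit{Proof:} See Appendix, Subsecs.~\ref{a:vol} and~\ref{a:defl}.

When $\bm a$ is an eigenvector of $\mb R$, it follows that $\E\rPC\geq1-r/(K+1)$, and that the median loss is at most 3~dB as soon as $K\geq2r-1$. Inequality (\ref{eq:KT}) does not use (\textbf{As2}), so the number $r$ of components need not be the true rank. Inequality (\ref{eq:main}) holds for every $\mb R$ and every $\bm a$.

The theorem also controls an unknown rank and the false alarm probability.

\begin{result}{Corollary 1}
Let $\mb R\in\cR(0)$ and $u>0$. The filter (\ref{eq:gsc}) that retains the eigenvalues of $\mb S$ above $\tau=(\sqrt m+\sqrt{K+1}+u)^2$ satisfies $\Prob(\rho\leq x)\leq\Phi_{K,r}(x)+e^{-u^2}$.
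\end{result}

\begin{result}{Corollary 2}
Let $\bm a$ be an eigenvector of $\mb R$, let $K>r$, and let $\bm x\sim\NC(\bm0,\mb R)$ be independent of $\mb X$. For $\eta>0$ and $B\sim\Be(K-r+1,r)$,
\begin{equation}
\Prob\big(|\hat{\bm w}_{\mathrm{PC}}^H\bm x|^2>\eta\|\mb X^H\hat{\bm w}_{\mathrm{PC}}\|^2\big)\leq\E(1+\eta B)^{-(K-r)} .
\end{equation}
\end{result}
The right side is the false alarm probability of the adaptive matched filter~\cite{Ro} in dimension $r+1$. Both corollaries are proved in Subsec.~\ref{a:vol}.

Blocking the target channel matters. As $\mb C\to\mb0$, the loss $\rLR$ tends in law to $\Be(m-r,r)$, which violates (\ref{eq:KT}) when $m\leq K$. For the projection filter we have the following bound instead.

\begin{result}{Proposition 1}
Let $\mb R\in\cR(0)$ and $m>2r$. Then
\begin{equation}\label{eq:LRst}
\frac1{\rLR}\leq_{\mathrm{st}}\frac1{1-\zeta}+\frac{\zeta\,\nu_+}{(1-\zeta)^2\,\gamma_{K-r+1}},
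\end{equation}
where $\zeta\sim\Be(r,m-2r)$, $\nu_+$ is the squared norm of a standard $(m-r)\times K$ matrix, and the three variables are independent. For fixed $K$ and $r$, $\sup_{\mb R\in\cR(0)}\Prob(\rLR\leq x)\to\Phi_{K,r}(x)$ as $m\to\infty$.
\end{result}
\textit{Proof:} See Subsec.~\ref{a:up}.

\subsection{Structured quadratic forms and non-orthogonal targets}
For $K\geq r+2$, define
\begin{equation}\label{eq:Psi}
\Psi=\frac{K\Big(\sqrt m+3e\sqrt{K+5\sqrt{mK}}\Big)^2}{4(K-r)(K-r-1)} .
\end{equation}
It is equivalent to $mK/(4(K-r)^2)$ when $K-r\to\infty$ and $m/K\to\infty$.

\begin{result}{Proposition 2}
Under (\textbf{As1}), (\textbf{As2}) and $K\geq r+2$, every unit vector $\bm u$ in the range of $\mb C$ satisfies
$\E\big[\bm u^H\Ph^\perp\mb R\Ph^\perp\bm u\big]\leq\Psi+\tfrac14$.
\end{result}
\textit{Proof:} See Subsec.~\ref{a:qf}.

We do not use the limit stated in~\cite[Prop.~1]{Co} for $\bm s_1^H\Ph^\perp\mb B\Ph^\perp\bm s_2$. That limit lacks a term: for $\mb B=\mb I$ and $\bm s_1=\bm s_2$ a dominant eigenvector of $\mb R$, it gives the square of the limit of the \textit{simple} QF, although the two forms are equal.

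\begin{result}{Theorem 2}
Assume (\textbf{As1}), (\textbf{As2}) and $K\geq r+2$. Then
\begin{equation}\label{eq:upPC}
\E\frac1{\rPC}\leq\frac K{K-r}+\mu\Big(\Psi+\frac14\Big),
\end{equation}
and, if $m\geq2r+3$,
\begin{equation}\label{eq:upLR}
\E\frac1{\rLR}\leq\Big(\frac{m}{(1-\mu)(m-2r-2)}\Big)^2\Big[1+\frac r{K-r}\big(1+\sqrt{K/m}\big)^2+\mu\Psi\Big].
\end{equation}
Along any sequence of $(m,K,r,\mu)$ such that $K-r\to\infty$ and $m/K\to\infty$,
\begin{equation}\label{eq:worst}
\sup_{\mb R\in\cR(\mu)}\E\frac1{\rPC}=(1+o(1))\,\frac K{K-r}\Big(1+\frac{m\mu}{4(K-r)}\Big).
\end{equation}
The same equivalent holds for $\rLR$ if in addition $\mu\to0$.
\end{result}
\textit{Proof:} See Subsecs.~\ref{a:up} and~\ref{a:low}.

The proof exhibits an asymptotically worst spectrum. It has $r-1$ very strong eigenvalues, whose eigenvectors are orthogonal to the target, and one moderate eigenvalue that carries all the overl. In the blocked data, the latter is about $m/(K-r)$. An expansion for strong interference therefore misses the second term of (\ref{eq:worst}).

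\subsection{Optimal outage probability}
For an exactly orthogonal target, the nonadaptive filter $\bm a$ is optimal, and (\ref{eq:exact}) measures the cost of adapting. This cost is unavoidable as soon as any overlap is allowed. Let
\begin{equation}
P^\star(x,\mu)=\inf_{\bm w(\cdot)}\ \sup_{\mb R\in\cR(\mu)}\Prob\big(\rho(\bm w(\mb X))\leq x\big),\qquad
P_{\mathrm{PC}}(x,\mu)=\sup_{\mb R\in\cR(\mu)}\Prob(\rPC\leq x).
\end{equation}
The infimum is over all measurable filters, which may depend on $\bm a$, $r$, $\mu$ and $x$.

\begin{result}{Theorem 3}
Assume (\textbf{As1}) and let $x\in(0,1)$.
\begin{enumerate}
\item For every $\mu\in(0,1)$, $P^\star(x,\mu)\geq\Phi_{K,r}(x)$.
\item For fixed $m,K,r$, both $P^\star(x,\mu)$ and $P_{\mathrm{PC}}(x,\mu)$ tend to $\Phi_{K,r}(x)$ as $\mu\downarrow0$.
\item Let $K\to\infty$ with $r/K\to\alpha\in[0,1)$, $\mu>0$ and $\mu(1+m/K)\to0$. For fixed $x<1-\alpha$, both $-K^{-1}\log P^\star$ and $-K^{-1}\log P_{\mathrm{PC}}$ tend to
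\begin{equation}\label{eq:expo}
(1-\alpha)\log\frac{1-\alpha}{x}+\alpha\log\frac{\alpha}{1-x},
\end{equation}
with $0\log0=0$.
\end{enumerate}
\end{result}
\textit{Proof:} See Subsec.~\ref{a:opt}.

\section{Application to jamming}\label{sec:app}
The values below come from the formulas; no simulation is involved.

\subsection{Orthogonal target}
Take $r=3$ jammers, as in~\cite{Co}. With $K=2r=6$, the PC filter loses more than 3~dB with probability at most $\Phi_{6,3}(1/2)=11/32$. It loses more than 10~dB with probability at most $\Phi_{6,3}(0.1)=1.27\times10^{-3}$. With $K=20$, the first bound falls to $211/2^{20}\approx2\times10^{-4}$. These figures hold for every $m\geq5$ and for all jammer powers.

\subsection{Performance break}
The leading expression in (\ref{eq:worst}) is at most $2$ exactly when
\begin{equation}\label{eq:break}
m\mu\leq\frac{4(K-r)(K-2r)}{K}.
\end{equation}
Equality defines the 3~dB sample size
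\begin{equation}
K_{3\mathrm{dB}}=r+\frac{4r+m\mu+\sqrt{(4r+m\mu)^2+16rm\mu}}{8}\ \in\ \Big[2r+\frac{m\mu}4,\ 2r+\frac{m\mu}2\Big].
\end{equation}
In the regime of Theorem~2, the rule $K=2r$ is thus valid for all spectra only if $\mu$ is small compared with $r/m$.

For a uniform linear array and one jammer at electrical angle $\Delta$ from the target, $\bm a^H\Pc\bm a\leq(m\sin(\Delta/2))^{-2}$. When $1\ll K\ll m$, this envelope meets (\ref{eq:break}) at $|\Delta|\approx(mK)^{-1/2}$. This is a leading-order statement. The lower-order constants in $\Psi$ are not optimized, and the terms involving $\Psi$ in (\ref{eq:upPC})--(\ref{eq:upLR}) are loose for moderate $m/K$.

\section{Conclusion}
For an orthogonal target, the beta law of Kirsteins and Tufts is the exact worst-case law of the PC sidelobe canceller at every sample size. It is also the minimax law over all filters in the limit of vanishing overlap. For large arrays with $K\ll m$ and $K-r\gg1$, an overlap $\mu$ multiplies the worst-case mean inverse loss by $1+m\mu/(4(K-r))$ to leading order. Two questions are not settled here. One is whether the projection filter satisfies (\ref{eq:KT}) on $\cR(0)$ for all $m\geq K+1$. The other is the value of $P^\star(x,\mu)$ for a fixed $\mu>0$.

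\section{Appendix}
We first prove the determinant inequality and the beta bound (Subsec.~\ref{a:vol}). We then compute the effect of very strong interferers (Subsec.~\ref{a:defl}) and control the \textit{structured} QFs (Subsec.~\ref{a:qf}). These two steps give the upper and lower bounds on the losses (Subsecs.~\ref{a:up} and~\ref{a:low}). The minimax statements come last (Subsec.~\ref{a:opt}).

\subsection{Determinant inequality and beta bound}\label{a:vol}
\begin{result}{Proposition 3}
Let $\mb S\succeq0$ with $D(\mb S)>0$, and let $\tilde{\mb S}=\mb S+\bm z\bm z^H$. Let $\mb T$ and $\tilde{\mb T}$ attain the maximum (\ref{eq:vol}) for $\mb S$ and $\tilde{\mb S}$ respectively. Put
\[
h=\bm z^H\mb T(\mb T^H\mb S\mb T)^{-1}\mb T^H\bm z,\qquad
\tilde h=\bm z^H\tilde{\mb T}(\tilde{\mb T}^H\tilde{\mb S}\tilde{\mb T})^{-1}\tilde{\mb T}^H\bm z .
\]
Then $1/(1+h)\geq1-\tilde h$.
\end{result}
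\textit{Proof:} Use each maximizer as a competitor in the other problem. By the matrix determinant lemma,
\[
D(\tilde{\mb S})\geq\det(\mb T^H\tilde{\mb S}\mb T)=D(\mb S)(1+h),\qquad
D(\mb S)\geq\det(\tilde{\mb T}^H\mb S\tilde{\mb T})=D(\tilde{\mb S})(1-\tilde h).
\]
Therefore $1-\tilde h\leq D(\mb S)/D(\tilde{\mb S})\leq1/(1+h)$.

\medskip
\textit{Proof of (\ref{eq:main}) and (\ref{eq:KT}):} Draw an additional blocked vector $\bm z=\Sig^{1/2}\bm g$, with $\bm g$ standard and independent of $\mb Z$. Since $\mb F\mb F^H=\mb T(\mb T^H\mb S\mb T)^{-1}\mb T^H$, the quantity $h$ of Proposition~3 is
\[
h=\|(\Sig^{1/2}\mb F)^H\bm g\|^2,\qquad\text{while}\qquad \xi=\|(\Sig^{1/2}\mb F)\bm\epsilon\|^2 .
\]
The matrix $\Sig^{1/2}\mb F$ is a function of $\mb Z$, and it has the same nonzero singular values as its adjoint. Hence $h$ and $\xi$ have the same law, conditionally on $\mb Z$.

Let $\tilde{\mb Z}=[\mb Z,\bm z]$, so that $\tilde{\mb S}=\tilde{\mb Z}\tilde{\mb Z}^H$, and let $\tilde{\mb T}=\mb T(\tilde{\mb S})$. Then $\tilde h$ is the last diagonal entry of
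\[
\tilde{\mb P}=\tilde{\mb Z}^H\tilde{\mb T}(\tilde{\mb T}^H\tilde{\mb S}\tilde{\mb T})^{-1}\tilde{\mb T}^H\tilde{\mb Z},
\]
an orthogonal projector of rank $\tilde k$ in $\C^{K+1}$. Let $\mb V$ be an independent Haar unitary matrix of order $K+1$. Replacing $\tilde{\mb Z}$ by $\tilde{\mb Z}\mb V$ preserves its law, leaves $\tilde{\mb S}$ and $\tilde{\mb T}$ unchanged, and replaces $\tilde{\mb P}$ by $\mb V^H\tilde{\mb P}\mb V$. Consequently, given $\tilde{\mb S}$, the variable $1-\tilde h$ is $\Be(K+1-\tilde k,\tilde k)$, or equals $1$ if $\tilde k=0$. By Proposition~3,
\[
\Prob\Big(\frac1{1+\xi}\leq x\Big)=\Prob\Big(\frac1{1+h}\leq x\Big)\leq\Prob(1-\tilde h\leq x)=\E\,\Phi_{K,\tilde k}(x).
\]
For the PC filter, $\tilde k=r$. This gives (\ref{eq:KT}) and, by (\ref{eq:mom}), for every $\mb R$,
\begin{equation}\label{eq:Exi}
1+\E\xi\leq\frac K{K-r}\qquad(K>r).
\end{equation}

\textit{Proof of Corollary 1:} The matrix $\Sig-\mb I$ has rank $r$. In an eigenbasis of $\Sig$, the other $m-1-r$ rows of $\tilde{\mb Z}$ form a standard matrix $\tilde{\mb N}$. By Weyl's inequality, the $(r+1)$-th largest eigenvalue of $\tilde{\mb S}$ is at most $\|\tilde{\mb N}\|^2$. So (\ref{eq:nuplus}) gives $\Prob(\tilde k>r)\leq e^{-u^2}$. Apply (\ref{eq:main}) and the monotonicity of $\Phi_{K,k}$ in $k$.

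\medskip
\textit{Proof of Corollary 2:} Here $\bm y=s\bm\epsilon$. With $\mb P$ as in (\ref{eq:minnorm}), the filter is a function of $(\mb Z,\mb P\bm\epsilon)$. The variable $\|\mb X^H\hat{\bm w}_{\mathrm{PC}}\|^2=s^2\|\mb P^\perp\bm\epsilon\|^2$ is independent of this pair and has the law of $s^2\gamma_{K-r}$. Given $\mb X$, the output $\hat{\bm w}_{\mathrm{PC}}^H\bm x$ is $\NC(0,s^2/\rPC)$. The probability in question is therefore $\E(1+\eta\rPC)^{-(K-r)}$. The integrand decreases with $\rPC$, so (\ref{eq:KT}) concludes.

\subsection{Removal of strong interferers}\label{a:defl}
\begin{result}{Proposition 4}
Let $1\leq j\leq r$, $\mb R=\mathrm{diag}(\lambda\mb I_j,\mb R')$ and $\bm a=(\bm0;\bm a')$. As $\lambda\to\infty$, the loss of either filter converges in law to $B\rho'$. Here $\rho'$ is the loss of the filter of the same type for $(\mb R',\bm a')$, with rank $r-j$ and $K-j$ data, and $B\sim\Be(K-j+1,j)$ is independent of $\rho'$. The filter of rank zero is $\bm a'$.
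\end{result}
\textit{Proof:} Write $\mb X=(\sqrt\lambda\,\mb G;\mb X')$, where $\mb G\in\C^{j\times K}$ is standard. Let $\mb P_G$ project onto the range of $\mb G^H$, and let the columns of $\mb V$ be an orthonormal basis of $\ker\mb G$. The projector $\mb P$ in (\ref{eq:minnorm}) is the dominant projector of $\lambda\mb G^H\mb G+\mb M'$, where $\mb M'$ is the Gram matrix of $\mb X'$ or of its blocked version. As $\lambda\to\infty$,
\[
(\mb I+\lambda\mb G^H\mb G+\mb M')^{-1}\longrightarrow\mb V(\mb I+\mb V^H\mb M'\mb V)^{-1}\mb V^H .
\]
Almost surely, $\mb V^H\mb M'\mb V$ has rank at least $r-j$ and simple nonzero eigenvalues. Hence $\mb P\to\mb P_G+\mb P'$, where $\mb P'$ is the dominant projector of rank $r-j$ of $\mb P_G^\perp\mb M'\mb P_G^\perp$.

Write $\bm w=(\lambda^{-1/2}\bm q;\bm w')$. Problem (\ref{eq:minnorm}) minimizes $\lambda^{-1}\|\bm q\|^2+\|\bm w'\|^2$ subject to $\bm a'^H\bm w'=1$ and $\mb P(\mb G^H\bm q+\mb X'^H\bm w')=\bm0$. In the limit the constraints become
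\[
\bm a'^H\bm w'=1,\qquad \mb P'\mb X'^H\bm w'=\bm0,\qquad \bm q=-(\mb G\mb G^H)^{-1}\mb G\mb X'^H\bm w' .
\]
These $r+1$ constraints are a.s.\ linearly independent, and the limiting objective $\|\bm w'\|^2$ is positive definite on their null space. The limiting Lagrange system is thus invertible, and the minimizers converge. The limit $\bm w'$ is the reduced filter built from the $K-j$ data $\mb X'\mb V$.

Given $\mb G$, the matrix $\mb X'\mb V$ has iid $\NC(\bm0,\mb R')$ columns and is independent of $\mb X'\mb G^H$. So, given $\mb G$ and $\mb X'\mb V$, the limit $\bm q$ is $\NC\big(\bm0,(\bm w'^H\mb R'\bm w')(\mb G\mb G^H)^{-1}\big)$. The output power $\|\bm q\|^2+\bm w'^H\mb R'\bm w'$ therefore equals $\bm w'^H\mb R'\bm w'/B$ in the limit, by (\ref{eq:rmb}). Since $\bm a^H\mb R^{-1}\bm a=\bm a'^H\mb R'^{-1}\bm a'$, the proposition follows.

\medskip
Taking $j=r$ and $\mb R'=\mb I$ shows that, for both filters,
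\begin{equation}\label{eq:attain}
\sup_{\mb R\in\cR(0)}\Prob(\hat\rho\leq x)\geq\Phi_{K,r}(x).
\end{equation}
This proves (\ref{eq:exact}) and completes the proof of Theorem~1.

\subsection{Bounds on the \textit{structured} QFs}\label{a:qf}
This subsection will be applied both to $\mb X$ and to $\mb Z$. Consider
\begin{equation}\label{eq:W}
\mb W=\begin{pmatrix}\mb L\\ \mb N\end{pmatrix},\qquad \mb L=\Lam^{1/2}\mb G,
\end{equation}
where $\Lam\succ0$ is $r\times r$, the matrices $\mb G\in\C^{r\times K}$ and $\mb N\in\C^{n\times K}$ are standard and independent, and $1\leq n\leq m$. Define $\nu_\pm$ and $g_-$ as in Section~\ref{sec:tools}.

Let $\mb M=\mb W^H\mb W$, let $\mb P$ be its dominant projector of rank $r$, and let $\mb M_r^+$ be the pseudoinverse of $\mb M\mb P$. The dominant projector of $\mb W\mb W^H$ is $\mb Q=\mb W\mb M_r^+\mb W^H$. Its blocks in the partition (\ref{eq:W}) are denoted by $\mb Q_{ij}$. We will use
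\begin{equation}\label{eq:Lam}
\Lam^{1/2}=(\mb G\mb G^H)^{-1}\mb G\,\mb L^H,\qquad \|(\mb G\mb G^H)^{-1}\mb G\|=g_-^{-1/2}.
\end{equation}
We will also use that a matrix between $\mb0$ and $\mb I$ is within $1/2$ of $\mb I/2$. Its off-diagonal blocks then have norm at most $1/2$.

\begin{result}{Proposition 5}
Put $\mb H=\nu_-(\mb L\mb L^H+\nu_-\mb I)^{-1}$. Almost surely,
\begin{gather}
\|\mb L^H\mb Q_{12}\|\leq\sqrt{\nu_+},\label{eq:Q12}\\
\|\mb L^H(\mb I-\mb Q_{11}-\mb H)\|\leq\tfrac32\sqrt{\nu_+-\nu_-},\label{eq:Q11}\\
\|\Lam^{1/2}(\mb I-\mb Q_{11})\|^2\leq\tfrac52\,\nu_+/g_- .\label{eq:crude}
\end{gather}
If $K\geq r+2$, every deterministic unit vector $\bm u\in\C^r$ satisfies
\begin{equation}\label{eq:EQ}
\E\|\Lam^{1/2}(\mb I-\mb Q_{11})\bm u\|^2\leq\Psi .
\end{equation}
\end{result}
\textit{Proof:} The lower block of $\mb Q\mb W=\mb W\mb P$ gives
\[
\mb Q_{21}\mb L=\mb N(\mb P-\tfrac12\mb I)-(\mb Q_{22}-\tfrac12\mb I)\mb N,
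\]
which proves (\ref{eq:Q12}).

Let $\mb E=\mb N^H\mb N-\nu_-\mb I$ and $d=\nu_+-\nu_-$, so that $\mb0\preceq\mb E\preceq d\,\mb I$. Since $\mb Q_{11}=\mb L\mb M_r^+\mb L^H$ and $\mb L^H\mb L+\nu_-\mb I=\mb M-\mb E$,
\[
(\mb L\mb L^H+\nu_-\mb I)\mb Q_{11}=\mb L\mb P\mb L^H-\mb L\mb E\mb M_r^+\mb L^H .
\]
It follows that
\[
\mb L^H(\mb I-\mb Q_{11}-\mb H)=\mb L^H(\mb L\mb L^H+\nu_-\mb I)^{-1}\mb L\,\big[\mb P^\perp\mb L^H+\mb E\mb M_r^+\mb L^H\big].
\]
The factor before the bracket has norm at most one. By Weyl's inequality, $\|\mb M\mb P^\perp\|\leq\nu_+$. Hence
\[
\mb P^\perp\mb L^H\mb L\mb P^\perp\preceq\mb P^\perp(\mb M-\nu_-\mb I)\mb P^\perp\preceq d\,\mb I,
\]
and the first term in the bracket has norm at most $\sqrt d$. For the second, $\mb W_1=(\mb L;\mb E^{1/2})$ satisfies $\mb W_1^H\mb W_1\preceq\mb M$, so $\mb0\preceq\mb W_1\mb M_r^+\mb W_1^H\preceq\mb I$. The off-diagonal block $\mb E^{1/2}\mb M_r^+\mb L^H$ thus has norm at most $1/2$, and the second term has norm at most $\sqrt d/2$. This proves (\ref{eq:Q11}).

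For $\nu>0$ and $t\geq0$ we have $\nu\sqrt t/(t+\nu)\leq\sqrt\nu/2$. Hence $\|\mb L^H\mb H\|\leq\sqrt{\nu_-}/2$. Together with (\ref{eq:Lam}), (\ref{eq:Q11}) and $(\tfrac12\sqrt{\nu_-}+\tfrac32\sqrt d)^2\leq\tfrac52\nu_+$, this gives (\ref{eq:crude}).

For (\ref{eq:EQ}), condition on $\mb N$ and write $\nu=\nu_-$. We claim that
\begin{equation}\label{eq:ridge}
\E\big[\|\Lam^{1/2}\mb H\bm u\|^2\,\big|\,\mb N\big]\leq\frac{\nu K}{4(K-r)(K-r-1)} .
\end{equation}
This is trivial if $\nu=0$. Otherwise draw an independent $\bm l\sim\NC(\bm0,\Lam)$. The left side is then the conditional mean of $|\bm u^H\mb H\bm l|^2$. Put $\mb S_1=\mb L\mb L^H+\bm l\bm l^H$ and $\bm e=\mb S_1^{-1/2}\bm l$. By the right unitary invariance of $[\mb L,\bm l]$, the vector $\bm e$ is independent of $\mb S_1$ and is distributed as $r$ coordinates of a uniform unit vector of $\C^{K+1}$. The Sherman--Morrison formula gives
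\[
|\bm u^H\mb H\bm l|=\frac{\nu\,|\bm u^H(\mb S_1+\nu\mb I)^{-1}\bm l|}{1-\bm l^H(\mb S_1+\nu\mb I)^{-1}\bm l}\leq\frac{|\bm f^H\bm e|}{1-\|\bm e\|^2},
\qquad \bm f=\nu\,\mb S_1^{1/2}(\mb S_1+\nu\mb I)^{-1}\bm u .
\]
Here $\|\bm f\|^2\leq\nu/4$, the direction of $\bm e$ is uniform, and $B=1-\|\bm e\|^2$ is $\Be(K-r+1,r)$. The mean square is therefore at most $\frac{\nu}{4r}\E[(1-B)/B^2]$, which is (\ref{eq:ridge}) by (\ref{eq:mom}).

Finally, $d$ and $g_-$ are independent. Minkowski's inequality, with (\ref{eq:Lam}), (\ref{eq:Q11}), (\ref{eq:ridge}), (\ref{eq:spread}) and (\ref{eq:gminus}), yields
\[
\big(\E\|\Lam^{1/2}(\mb I-\mb Q_{11})\bm u\|^2\big)^{1/2}
\leq\sqrt{\frac{nK}{4(K-r)(K-r-1)}}+\frac32\sqrt{\frac{e^2K(K+5\sqrt{nK})}{(K-r)(K-r+1)}}\leq\sqrt\Psi .
\]
This proves Proposition~5.

\medskip
With $\bm\Gamma=\mathrm{diag}(\Lam,\mb I_n)$, we have
\begin{equation}\label{eq:fullQF}
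\|\bm\Gamma^{1/2}\mb Q^\perp(\bm u;\bm0)\|^2=\|\Lam^{1/2}(\mb I-\mb Q_{11})\bm u\|^2+\|\mb Q_{21}\bm u\|^2\leq\|\Lam^{1/2}(\mb I-\mb Q_{11})\bm u\|^2+\tfrac14 .
\end{equation}
Taking $\mb W=\mb X$ in an eigenbasis of $\mb R$ proves Proposition~2.

\subsection{Upper bounds on the inverse SINR losses}\label{a:up}
\textit{PC filter.} Since $\mu<1$, the vector $\bm a$ is not in the range of $\mb C$. So $\Sig-\mb I=\mb A^H\mb C\mb A$ has rank $r$. Its range contains $\mb A^H\mb C\bm a$, and hence also $\bm\beta$. Moreover $\mb R\succeq\mb I$ gives $1+\|\bm\beta\|^2=\|\bm a-\mb A\bm\beta\|^2\leq s^2$. Therefore
\begin{equation}\label{eq:beta}
\frac{\|\bm\beta\|^2}{s^2}\leq1-\frac1{s^2}=\bm a^H(\mb I-\mb R^{-1})\bm a\leq\bm a^H\Pc\bm a\leq\mu .
\end{equation}
Apply Subsec.~\ref{a:qf} to $\mb W=\mb Z$ in an eigenbasis of $\Sig$, with $n=m-1-r$. Then $\mb F\mb Z^H=\mb Q$. The cross term in (\ref{eq:split}) has zero mean given $\mb Z$, so
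\begin{equation}\label{eq:meanPC}
\E\frac1{\rPC}=1+\E\xi+s^{-2}\,\E\|\Sig^{1/2}\mb Q^\perp\bm\beta\|^2 .
\end{equation}
Now (\ref{eq:upPC}) follows from (\ref{eq:Exi}), (\ref{eq:EQ}), (\ref{eq:fullQF}) and (\ref{eq:beta}). Using (\ref{eq:crude}) instead, we obtain for all $K\geq r$ the almost sure bound
\begin{equation}\label{eq:path}
\sqrt{1/\rPC-1}\leq\sqrt\xi+\sqrt{\mu Y},\qquad Y=\frac14+\frac{5\nu_+}{2g_-}.
\end{equation}
The law of $Y$ does not depend on $\mb R$.

\medskip
\textit{Projection filter.} Let $m>2r$. Apply Subsec.~\ref{a:qf} to $\mb W=\mb X$ in an eigenbasis of $\mb R$, with $n=m-r$. Write $\bm a=(\sqrt{\mu_0}\,\bm u;\sqrt{1-\mu_0}\,\bm a_2)$, where $\mu_0\leq\mu$ and $\bm u,\bm a_2$ are unit vectors. Rotations of the last $n$ coordinates preserve $\mb R$. The law of the loss is thus unchanged if $\bm a_2$ is taken uniform and independent of $\mb X$.

The matrix $[\mb Q_{21},\mb Q_{22}]$ has rank at most $r$. Choose $\mb J\in\C^{n\times r}$, a function of $\mb X$, with orthonormal columns whose span contains its range. Then $\mb J^H\bm a_2=\sqrt\zeta\,\bm e$, where $\zeta\sim\Be(r,m-2r)$, $\bm e$ is a uniform unit vector of $\C^r$, and $\zeta,\bm e,\mb X$ are independent. The vector $(\bm0;(\mb I-\mb J\mb J^H)\bm a_2)$ lies in $\ker\mb Q$, so
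\[
t:=\bm a^H\mb Q^\perp\bm a=\|\hat{\bm w}_{\mathrm{LR}}\|^2\geq(1-\mu_0)(1-\zeta).
\]
The first $r$ coordinates of $\hat{\bm w}_{\mathrm{LR}}$ form the vector
\begin{equation}\label{eq:w1}
\bm w_1=\sqrt{\mu_0}\,(\mb I-\mb Q_{11})\bm u-\sqrt{(1-\mu_0)\zeta}\;\mb Q_{12}\mb J\bm e .
\end{equation}
The output power is at most $t+\|\Lam^{1/2}\bm w_1\|^2$, and $\bm a^H\mb R^{-1}\bm a\leq1$. Hence
\begin{equation}\label{eq:LRpath}
\frac1{\rLR}\leq\frac1{(1-\mu_0)^2}\Big[\frac1{1-\zeta}+\frac{\|\Lam^{1/2}\bm w_1\|^2}{(1-\zeta)^2}\Big].
\end{equation}
By (\ref{eq:Lam}) and (\ref{eq:Q12}), each ordered singular value of $\Lam^{1/2}\mb Q_{12}\mb J$ is at most $\sqrt{\nu_+}$ times the corresponding one of $(\mb G\mb G^H)^{-1/2}$. Conditioning on $\mb X$ and then using (\ref{eq:rmb}),
\begin{equation}\label{eq:noiseLR}
\|\Lam^{1/2}\mb Q_{12}\mb J\bm e\|^2\leq_{\mathrm{st}}\nu_+\,\bm e^H(\mb G\mb G^H)^{-1}\bm e\sim\frac{\nu_+}{\gamma_{K-r+1}},
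\end{equation}
with independent numerator and denominator. These variables are independent of $\zeta$. For $\mu=0$ we obtain (\ref{eq:LRst}). As $m\to\infty$ with $K,r$ fixed, $\nu_+/m\to1$ and $m\zeta\to\gamma_r$ in law. The right side of (\ref{eq:LRst}) then tends in law to $1+\gamma_r/\gamma_{K-r+1}$. With (\ref{eq:attain}), this proves Proposition~1.

For general $\mu$, take expectations in (\ref{eq:LRpath}). The cross term from (\ref{eq:w1}) vanishes on averaging over $\bm e$. Put $\kappa=m^2/(m-2r-2)^2$. By (\ref{eq:mom}), the means of $(1-\zeta)^{-1}$ and $(1-\zeta)^{-2}$ are at most $\kappa$, and the mean of $\zeta(1-\zeta)^{-2}$ is at most $\kappa r/m$. By (\ref{eq:nuplus}), the mean in (\ref{eq:noiseLR}) is at most $(\sqrt m+\sqrt K)^2/(K-r)$. Together with (\ref{eq:EQ}), this gives (\ref{eq:upLR}).

\subsection{Matching lower bound}\label{a:low}
Apply Proposition~4 with $j=r-1$; this step is skipped if $r=1$. Take $\mb R'=\mb I+\omega\bm u\bm u^H$ in dimension $m-r+1$, with $\omega>0$, $\|\bm u\|=1$ and $|\bm u^H\bm a'|^2=\mu$. The resulting matrices belong to $\cR(\mu)$ for $\lambda>1$. With $K'=K-r+1$, Fatou's lemma and (\ref{eq:mom}) give, for either filter,
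\begin{equation}\label{eq:fatou}
\sup_{\mb R\in\cR(\mu)}\E\frac1{\hat\rho}\geq\frac K{K'}\,\E\frac1{\rho'} .
\end{equation}

The reduced problem has the form (\ref{eq:W}) with rank one, $K'$ columns and a scalar $\Lam=\ell$. For the PC filter, $\ell=1+\omega(1-\mu)$ and $n=m-r-1$. For the projection filter, $\ell=1+\omega$ and $n=m-r$. In each case choose $\omega$ so that
\[
\ell=\frac{n-K'}{K'} .
\]
This is possible when $m/K$ is large, because then $\ell>1$. Put $v=\mb L(\mb N^H\mb N)^{-1}\mb L^H$. Then $Q_{11}\leq\mb L\mb M^{-1}\mb L^H=v/(1+v)$ and $\E v=\ell K'/(n-K')=1$. Jensen's inequality gives
\begin{equation}\label{eq:quarter}
\E(1-Q_{11})^2\geq\E(1+v)^{-2}\geq\tfrac14 .
\end{equation}

For the PC filter, a direct calculation gives $\|\bm\beta\|=\omega\sqrt{\mu(1-\mu)}/\ell$ and $s^2=(1+\omega)/\ell$. Thus
\[
\frac{\|\bm\beta\|^2}{s^2}=\mu\,\frac{\omega}{1+\omega}\,\frac{\ell-1}{\ell}\geq\mu\Big(1-\frac1\ell\Big)^2 .
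\]
By (\ref{eq:meanPC}), the equality in (\ref{eq:fullQF}), and (\ref{eq:quarter}),
\begin{equation}\label{eq:lowPC}
\E\frac1{\rho'}\geq1+\frac{\mu\ell}4\Big(1-\frac1\ell\Big)^2\geq1+\frac{\mu(\ell-2)}4 .
\end{equation}
For the projection filter, the output power is $t+\omega|w_1|^2$ with $t\leq1$, and $\bm a'^H\mb R'^{-1}\bm a'\geq1-\mu$. So $1/\rho'\geq(1-\mu)(1+\omega|w_1|^2)$. By (\ref{eq:w1}) and (\ref{eq:quarter}), $\E|w_1|^2\geq\mu/4$. Hence
\begin{equation}\label{eq:lowLR}
\E\frac1{\rho'}\geq(1-\mu)\Big(1+\frac{\mu(\ell-1)}4\Big).
\end{equation}

When $K-r\to\infty$ and $m/K\to\infty$, we have $K'/(K-r)\to1$, and $\ell$ tends to infinity and is equivalent to $m/(K-r)$. The lower bounds (\ref{eq:fatou}), (\ref{eq:lowPC}) and (\ref{eq:lowLR}) then match (\ref{eq:upPC}) and, if $\mu\to0$, (\ref{eq:upLR}). This completes the proof of Theorem~2.

\subsection{Minimax outage probability}\label{a:opt}
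\textit{Part 1.} Choose coordinates in which $[\bm a,\mb A]=\mb I_m$. For $\lambda>1$ and $\bm\vartheta\in\C^r$, let
\[
\mb R=\mb I_m+\mb U\mb U^H,\qquad
\mb U=\begin{pmatrix}\sqrt{\lambda/(\lambda-1)}\;\bm\vartheta^H\\ \sqrt{\lambda-1}\;\mb I_r\\ \mb0\end{pmatrix}.
\]
Then $\Sig=\mathrm{diag}(\lambda\mb I_r,\mb I)$, $\bm\beta=(\lambda^{-1/2}\bm\vartheta;\bm0)$ and $s^2=1+\|\bm\vartheta\|^2/(\lambda-1)$. Also $\bm a^H\Pc\bm a\leq\lambda\|\bm\vartheta\|^2/(\lambda-1)^2$. The data are equivalent to $(\mb G,\mb N,\bm y)$, where $\mb Z=(\sqrt\lambda\,\mb G;\mb N)$ and
\[
\bm y=\mb G^H\bm\vartheta+s\bm\epsilon .
\]
Take any filter. If $\bm a^H\bm w\neq0$, normalize it as $\bm a-\mb A\bm v$, and let $\hat{\bm\vartheta}$ be $\sqrt\lambda$ times the first $r$ coordinates of $\bm v$. Otherwise $\rho=0$, and we put $\hat{\bm\vartheta}=\bm0$. In both cases (\ref{eq:reg}) gives $1/\rho-1\geq\|\hat{\bm\vartheta}-\bm\vartheta\|^2/s^2$.

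Put $\tau=1/x-1$, fix $\tau'>\tau$ and $p>0$, and draw $\bm\vartheta\sim\NC(\bm0,p\mb I_r)$. Let $\lambda\to\infty$. With probability tending to one, $\mb R\in\cR(\mu)$ and $s^2\tau\leq\tau'$. Moreover, the joint law of $(\bm\vartheta,\mb G,\mb N,\bm y)$ converges in total variation to the law $\Prob_1$ obtained by setting $s=1$. Consequently
\[
P^\star(x,\mu)\geq\inf_{\hat{\bm\vartheta}}\Prob_1\big(\|\hat{\bm\vartheta}-\bm\vartheta\|^2\geq\tau'\big).
\]
Under $\Prob_1$, the posterior of $\bm\vartheta$ is Gaussian with covariance $(\mb G\mb G^H+p^{-1}\mb I)^{-1}$. By Anderson's theorem~\cite{An}, among balls of a given radius, the one centered at the mean of a Gaussian law has the largest mass. Therefore, with $\bm g$ standard,
\[
P^\star(x,\mu)\geq\Prob\big(\bm g^H(\mb G\mb G^H+p^{-1}\mb I)^{-1}\bm g\geq\tau'\big).
\]
Let $p\to\infty$ and $\tau'\downarrow\tau$. By (\ref{eq:rmb}), the right side tends to $\Phi_{K,r}(x)$.

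\medskip
\textit{Part 2.} For $0<\delta<\sqrt\tau$, put $x_\delta=1/(1+(\sqrt\tau-\delta)^2)$. Part~1, (\ref{eq:path}) and (\ref{eq:main}) give
\begin{equation}\label{eq:sandwich}
\Phi_{K,r}(x)\leq P^\star(x,\mu)\leq P_{\mathrm{PC}}(x,\mu)\leq\Phi_{K,r}(x_\delta)+\Prob(\mu Y>\delta^2).
\end{equation}
Since $Y$ is a.s.\ finite, it suffices to let $\mu\downarrow0$ and then $\delta\downarrow0$.

\medskip
\textit{Part 3.} By (\ref{eq:Phi}), $\Phi_{K,r}(x)$ is a binomial upper tail. Stirling's formula shows that its exponent is (\ref{eq:expo}) for $x<1-\alpha$, and this expression is continuous in $x$.

Fix a small $\delta>0$ and a constant $A>2$. Since $\mu(1+m/K)\to0$, for large $K$ the event $\mu Y>\delta^2$ implies $\nu_+>A(m+K)$ or $g_-<K/A$. By (\ref{eq:nuplus}) and (\ref{eq:gminus}), with $q=K-r+1$,
\[
\Prob(\mu Y>\delta^2)\leq e^{-(\sqrt A-\sqrt2)^2K}+\Big(\frac{e^2K^2}{Aq^2}\Big)^{q}.
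\]
We have $q/K\to1-\alpha>0$, and $A$ is arbitrary. Hence $K^{-1}\log\Prob(\mu Y>\delta^2)\to-\infty$. Taking exponents in (\ref{eq:sandwich}) and letting $\delta\downarrow0$ completes the proof of Theorem~3.

\end{document}
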